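# Integral action of port-Hamiltonian systems with convex actuator friction of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral action can be added to a port-Hamiltonian system with unknown nonlinear damping, but the existing guarantee needs gains that dominate the damping, which excludes dry friction. We show that, for friction acting at the control port as a function of the passive output, the deciding property is convexity. Under one tuning rule, a known controller is globally asymptotically stabilising for every convex friction potential, of any size, and every constant matched disturbance. The plant must be detectable, with radially unbounded energy and a bound on any further damping of the actuated states. With stiction, detectability is replaced by a necessary and sufficient condition on locked motions. Conversely, suppose that a continuously differentiable, exponentially convergent disturbance estimator of any order regulates all detectable plants under viscous friction and under all rescalings of a continuous friction law. Then that law is the gradient of a convex function. For manipulators with Coulomb friction that satisfy standard bounds, the method gives global regulation by a polynomial PID law and semiglobal regulation by linear PID.

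## 1. Introduction

Energy-shaping methods, such as interconnection and damping assignment passivity-based control (IDA-PBC), produce a closed loop in port-Hamiltonian (pH) form (Ortega and García-Canseco, 2004). A constant disturbance displaces its equilibrium, and an outer integral loop is used to restore it. Designs for this loop were given by Donaire and Junco (2009), Ortega and Romero (2012) and Ferguson et al. (2017).

These designs generally use the damping matrix, which is often the least well known part of a model. Ferguson et al. (2018) asked for a controller that is independent of the damping, and obtained one that needs only an upper bound on it. Their example shows the cost of this bound. Coulomb friction is smoothed there to $\beta v/\sqrt{\alpha+v^2}$, so the required gain grows like $\beta/\sqrt\alpha$ and becomes infinite for dry friction. For a point mass, however, every PID controller that is stabilising without friction remains so under Coulomb friction of any size (Bisoffi et al., 2018).

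In this paper, we determine which friction laws at the control port can be tolerated with no information about their size. The Hamiltonian is assumed radially unbounded throughout.

- Every convex potential is tolerated, including non-smooth and multivariable ones. This requires a tuning rule, a detectability condition and a bound on the remaining damping of the actuated states (Propositions 1 and 2).
- No other continuous law is tolerated at all force and velocity scales. This holds for every $C^1$, exponentially convergent, plant-independent disturbance estimator that also tolerates viscous friction (Proposition 4).
- For mechanical plants, no locally Lipschitz time-invariant controller gives a globally asymptotically stable equilibrium at the target for all damping matrices and disturbances (Proposition 5).
- For manipulators, the model can also be replaced by bounds, and the friction may depend on the configuration in a Lipschitz way (Proposition 6).

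**Notation.** We write $\|x\|_K^2=x^\top Kx$ and $|x|$ for the Euclidean norm. Matrix inequalities are between symmetric matrices. The subdifferential of a convex function $\Phi$ is $\partial\Phi$, and $\oint$ denotes an integral over one period. Solutions are absolutely continuous and need not be unique. Stability statements refer to all of them.

## 2. Problem formulation

Let $x=\operatorname{col}(x_a,x_u)\in\mathbb R^n$ with $x_a\in\mathbb R^m$, and let $G=\operatorname{col}(I_m,0)$. The plant is

$$
\begin{aligned}
\dot x&=[J(x)-R(x)]\nabla H+G(u-d-f),\\
y&=\nabla_{x_a}H,\qquad f\in\partial\Phi(y).
\end{aligned}\tag{1}
$$

The matrices $J=-J^\top$ and $R=R^\top\ge0$ are continuous, with blocks $J_{aa},J_{au},J_{uu}$ and $R_{aa},R_{au},R_{uu}$. The Hamiltonian $H$ is $C^1$ and radially unbounded. It vanishes at $x^\star$ and is positive elsewhere. The disturbance $d$ is constant. The plant is *detectable* if every solution with $u=d=f=0$ and $y\equiv0$ converges to $x^\star$.

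The friction potential $\Phi:\mathbb R^m\to\mathbb R$ is convex, with $\Phi\ge\Phi(0)=0$. Examples are:

- viscous friction, $\frac12\|y\|_V^2$ with $V\ge0$;
- drag, $\mu|y|^3$;
- Coulomb friction, $\sum_i\mu_i|y_i|$ or $\mu|y|$;
- any sum of these.

The compact set $\mathcal K=\partial\Phi(0)$ contains the forces that stiction can resist. It equals $\{0\}$ when $\Phi$ is differentiable at zero.

The model covers actuator friction after potential energy shaping. After kinetic energy shaping, $y$ generally differs from the actuator velocity, and that case is not treated here.

**Problem statement:** Find a dynamic controller, independent of $\Phi$ and $d$, such that:

- the closed loop has a globally asymptotically stable set of equilibria with $x=x^\star$;
- the closed loop retains a pH structure.

Determine also whether non-convex friction laws could be handled in the same way.

Two standard facts will be used.

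**(F1)** (Rockafellar, 1970, §§23–26.) The map $\partial\Phi$ is monotone and upper semicontinuous, with non-empty compact convex values. For $Q>0$, the conjugate function

$$
\Psi(e)=\max_{v\in\mathbb R^m}\left\{e^\top v-\Phi(v)-\tfrac12\|v\|_Q^2\right\}\tag{2}
$$

is $C^1$. Its gradient $\eta=\nabla\Psi(e)$ is the unique maximiser and is characterised by $e-Q\eta\in\partial\Phi(\eta)$.

**(F2)** (Filippov, 1988, §§7, 12.) Consider an autonomous differential inclusion whose right-hand side is upper semicontinuous with non-empty compact convex values. Solutions exist, and bounded maximal solutions are defined for all $t\ge0$. From each point of the $\omega$-limit set of a bounded solution starts a solution that remains in this set.

## 3. Previous work

For $\Phi=0$, Ferguson et al. (2018) proposed the controller

$$
\begin{aligned}
u&=-(J_{aa}+D_{c_1}+D_0)y-\Lambda(x_a-x_c),\\
\dot x_c&=-D_0y+J_{au}\nabla_{x_u}H,
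\end{aligned}\tag{3}
$$

where $D_0=D_{c_2}+D_{c_3}$ and $\Lambda=(D_{c_1}+D_{c_3})K_i$. The gains $D_{c_1},D_{c_2},D_{c_3},K_i$ are positive definite. Using a quadratic controller energy, they proved asymptotic stability for detectable plants with $R_{aa}(x)<3D_{c_3}$. In that analysis all friction must be included in $R$.

The closest precursor of our argument is Remark R8 of Ferguson et al. (2017). It treats constant $R_{aa}>0$ with $R_{au}=0$. Weighting the controller energy by $R_{aa}^{-1}$ then gives a control law that does not contain $R_{aa}$. This is the quadratic case of the conjugate energy used below.

The controller (3) subtracts a low-pass estimate of the friction, as do the friction observers developed for flexible-joint robots with torque sensors (Le Tien et al., 2008; Kim et al., 2019). When $\Lambda=kI$, the uncompensated friction is filtered by $s/(s+k)$. This is a multiplier in the sense of Zames and Falb (1968), and the link between such multipliers and convex potentials in several variables is known (Safonov and Kulkarni, 2000). Our converse uses the idea that stability against all passive environments forces passivity (Colgate and Hogan, 1988; Khong and van der Schaft, 2018).

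## 4. Main result

In this section the gains satisfy the tuning rule

$$
\Lambda=kI,\qquad k>0,\tag{4}
$$

that is, $K_i=k(D_{c_1}+D_{c_3})^{-1}$. The unknown friction then appears in the closed-loop energy, although it does not appear in the control law.

**Proposition 1.** *Fix a constant $\bar R\ge0$ and define $\Psi$ by (2) with $Q=D_{c_1}+\frac12\bar R$. Put*

$$
w=x_c-x_a-d/k,\qquad e=kw,\qquad \eta=\nabla\Psi(e),\qquad f_e=e-Q\eta,
$$

*and*

$$
\mathcal W(x,w)=H(x)+\tfrac1k\Psi(kw).
$$

*The closed loop (1), (3), (4) is*

$$
\begin{bmatrix}\dot x\\ \dot w\end{bmatrix}
=(\mathcal J-\mathcal R)\nabla\mathcal W-\begin{bmatrix}G\\-I\end{bmatrix}(f-f_e),\tag{5}
$$

*where $\mathcal J=\operatorname{diag}(J-GJ_{aa}G^\top,0)$ and*

$$
\mathcal R=\begin{bmatrix}R+G(D_{c_1}+D_0)G^\top&-GQ\\-G^\top R-D_{c_1}G^\top&Q\end{bmatrix}.
$$

*Along every solution, for almost all $t$,*

$$
\begin{aligned}
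\dot{\mathcal W}={}&-\|\nabla H-\tfrac12G\eta\|_R^2-\tfrac14\|\eta\|^2_{\bar R-R_{aa}}-\|y\|^2_{D_0-\bar R/4}\\
&-\|y-\eta\|^2_{D_{c_1}+\bar R/4}-(y-\eta)^\top(f-f_e).
\end{aligned}\tag{6}
$$

**Proof.** Since $-k(x_a-x_c)-d=e$, equations (1) and (3) give

$$
\begin{aligned}
\dot x&=(J-GJ_{aa}G^\top-R)\nabla H+G[e-f-(D_{c_1}+D_0)y],\\
\dot w&=-(e-f)+D_{c_1}y+G^\top R\nabla H.
\end{aligned}\tag{7}
$$

Inserting $e=f_e+Q\eta$ and $\nabla\mathcal W=\operatorname{col}(\nabla H,\eta)$ yields (5).

The matrix $\mathcal J$ is skew-symmetric, and

$$
\begin{aligned}
\nabla\mathcal W^\top\mathcal R\nabla\mathcal W={}&\left(\|\nabla H\|_R^2-\eta^\top G^\top R\nabla H\right)+\|y\|_{D_0}^2+\|y-\eta\|^2_{D_{c_1}}\\
&+\left(\tfrac12\|\eta\|^2_{\bar R}-\tfrac12y^\top\bar R\eta\right).
\end{aligned}
$$

The first bracket equals $\|\nabla H-\frac12G\eta\|_R^2-\frac14\|\eta\|_{R_{aa}}^2$. The second equals $\frac14\left(\|\eta\|_{\bar R}^2+\|y-\eta\|_{\bar R}^2-\|y\|_{\bar R}^2\right)$. This proves (6). ∎

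As in Ferguson et al. (2018), $\mathcal R$ need not be symmetric. The last term of (6) is non-positive because $f\in\partial\Phi(y)$, $f_e\in\partial\Phi(\eta)$ and $\partial\Phi$ is monotone. Only the damping that remains in $R$ has to be dominated.

**Assumption 1.** There is a constant matrix $\bar R$ such that $R_{aa}(x)\le\bar R<4D_0$ for all $x$.

If all damping of the actuated states is described by $\Phi$, the assumption holds with $\bar R=0$ for all gains. No bound on $R_{uu}$ is needed.

Stiction can hold the port at rest while the plant keeps moving internally. To describe this, call a solution on $[0,\infty)$ of

$$
\dot x=J\nabla H+G\sigma(t),\qquad y\equiv0,\qquad R\nabla H\equiv0\tag{8}
$$

a *locked motion* if both $\sigma(t)$ and $\int_0^t\sigma$ are bounded.

**Proposition 2.** *Let (4) and Assumption 1 hold, and let*

$$
\mathcal A=\{(x,w):x=x^\star,\ kw\in\mathcal K\}.
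$$

*For every $d$, the following statements hold.*

1. *For every $\Phi$, all solutions are bounded and $\mathcal A$ is a stable compact set of equilibria.*
2. *If $\mathcal K=\{0\}$ and the plant is detectable, then $\mathcal A$ is a single point and is globally asymptotically stable.*
3. *The set $\mathcal A$ is globally asymptotically stable for every $\Phi$ if and only if $x\equiv x^\star$ is the only locked motion.*

**Proof.** Taking $v=0$ in (2) shows that $\Psi\ge0$. By (F1),

$$
\Psi(e)=0\iff\eta=0\iff e\in\mathcal K.
$$

Taking $v=e/|e|$ shows that $\Psi(e)\ge|e|-C_0$ for a constant $C_0$. Hence $\mathcal W$ is non-negative and radially unbounded, and it vanishes exactly on $\mathcal A$.

Each point of $\mathcal A$ is an equilibrium of (7), with $f=e$. Under Assumption 1, every term on the right of (6) is non-positive. This proves claim 1.

Consider any solution and its $\omega$-limit set $\Omega$. The function $\mathcal W$ has a constant value $\mathcal W_\infty$ on $\Omega$. By (F2), some solution remains in $\Omega$. Along it, every term of (6) vanishes, so

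$$
y\equiv0,\qquad\eta\equiv0,\qquad R\nabla H\equiv0.
$$

It follows that $e,f\in\mathcal K$ and $H=\mathcal W_\infty$. By (7), this solution satisfies (8) with $\sigma=e-f=-\dot w$. Since $\mathcal K$ and $w$ are bounded, it is a locked motion.

If $\mathcal K=\{0\}$, then $\sigma=0$. The motion is therefore an unforced solution of the plant with $y\equiv0$, and detectability gives $\mathcal W_\infty=0$. This proves claim 2. If the only locked motion is $x^\star$, then again $\mathcal W_\infty=0$, which proves sufficiency in claim 3.

For necessity, take a locked motion other than $x^\star$. Along it $\dot H=y^\top\sigma=0$, so $H$ is a positive constant. Put

$$
w=-\int_0^t\sigma,\qquad f=kw-\sigma,\qquad\Phi(y)=\mu|y|\quad\text{with }\mu\ge\sup_t|f(t)|.
$$

Then $f\in\partial\Phi(0)$, and $(x,w)$ solves (7) without approaching $\mathcal A$. ∎

For mechanical systems, the condition on locked motions is easy to verify.

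**Corollary 3.** *Let $H=\frac12p^\top M^{-1}(q)p+U(q)$, let $J$ be the canonical structure, and let $x_a$ consist of the actuated momenta. Suppose that $U$ has a unique critical point, and that $y=0$ and $R\nabla H=0$ together imply $p=0$. Under (4) and Assumption 1, $\mathcal A$ is globally asymptotically stable for every $\Phi$ and $d$.*

**Proof.** A locked motion has $p\equiv0$, so $q$ is constant and $\nabla U(q)=\operatorname{col}(\sigma,0)$. Thus $\sigma$ is constant. Its integral is bounded, so $\sigma=0$ and $x=x^\star$. ∎

The implication in the corollary holds for every fully actuated system. It also holds when all unactuated velocities are damped.

**Stribeck friction.** Suppose $f\in\partial\Phi(y)-D'y$ with $0\le D'<D_{c_1}$. Equation (7) involves $f$ and $D_{c_1}$ only through $f+D_{c_1}y$. The results above therefore apply with $D_{c_1}$ replaced by $D_{c_1}-D'$. The gain has to dominate only the negative slope of the friction curve.

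**The point mass.** For $H=\frac12p^2+\frac12\kappa q^2$ and $R=0$, equation (7) gives $\frac{d}{dt}(e+kp+kD_0q)=-k\kappa q$. The closed loop is thus a unit mass under PID control with

$$
k_i=k\kappa,\qquad k_p=\kappa+kD_0,\qquad k_v=k+D_0+D_{c_1}.
$$

Every positive triple with $k_vk_p>k_i$ arises by taking $k$ slightly larger than $k_i/k_p$. Corollary 3 therefore contains the global asymptotic stability result of Bisoffi et al. (2018), for their whole range of gains.

## 5. Converse results

### 5.1 Necessity of convexity

A nonlinear or higher-order controller might be expected to tolerate more friction laws than (3). To examine this, consider plants with $R_{aa}=0$, and hence $R_{au}=0$. The unknown force at the port is then $\delta=d+f$. We call a controller

$$
u=-J_{aa}y+\alpha(z,y),\qquad\dot z=\beta(z,y,\delta)\tag{9}
$$

an *integral action* if it has the following properties.

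- The state $z$ has any finite dimension.
- The maps $\alpha,\beta$ are $C^1$, vanish at the origin and are the same for all plants.
- The Jacobians $A=\partial_z\beta$, $B=\partial_\delta\beta$ and $C=\partial_z\alpha$ at the origin are such that $A$ is Hurwitz and $-CA^{-1}B=I$.

The last property says that the linearised controller estimates a constant force exponentially fast. In practice $\delta$ is accessed indirectly, through the balance equation for $x_a$. Granting direct access only enlarges the class.

The controller (3) belongs to this class for all positive definite gains, with

$$
z=x_a-x_c,\qquad\alpha=-\Lambda z-(D_{c_1}+D_0)y,\qquad\beta=-\Lambda z-D_{c_1}y-\delta.\tag{10}
$$

Indeed, $\Lambda$ is a product of positive definite matrices and so has positive eigenvalues.

Let $\varphi:\mathbb R^m\to\mathbb R^m$ be continuous with $\varphi(0)=0$. An integral action *tolerates* $\varphi$ if all closed-loop solutions satisfy $x(t)\to x^\star$ when

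$$
f=a\,\varphi(by),
$$

for all $a,b>0$, all $d$ and all detectable plants with $R_{aa}=0$. The shape of the law is thus given, while its force and velocity scales are unknown. A *viscous law* is a map $y\mapsto Vy$ with $V=V^\top>0$.

**Proposition 4.** *For continuous $\varphi$ with $\varphi(0)=0$, the following are equivalent.*

- *(a) The map $\varphi$ is the gradient of a convex function.*
- *(b) Every controller (3) satisfying (4) tolerates $\varphi$.*
- *(c) Some integral action tolerates $\varphi$ and all viscous laws.*

*Moreover, (3) tolerates all viscous laws if and only if (4) holds.*

**Proof.** Rescalings of a convex gradient are convex gradients. Hence Proposition 2, with $\bar R=0$ and $\mathcal K=\{0\}$, shows that (a) implies (b). Viscous laws are convex gradients, so (b) implies (c). The remaining implication takes three steps.

For a periodic signal $g$, put $\mathcal Sg=g-C\zeta$, where $\zeta$ is the periodic solution of $\dot\zeta=A\zeta+Bg$. The transfer matrix of $\mathcal S$ is $S(s)=I-C(sI-A)^{-1}B$. It satisfies

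$$
S(0)=0,\qquad S'(0)=\Gamma:=CA^{-2}B.
$$

*Step 1: if $\varphi$ is tolerated, then every smooth periodic $v$ satisfies*

$$
\oint v^\top\mathcal S\varphi(v)\,dt\ge0.\tag{11}
$$

Suppose that (11) fails for some $v$ of period $T$. For $\lambda,\varepsilon>0$, set

$$
d=0,\qquad y=\varepsilon v,\qquad f=\varepsilon\lambda\varphi(v).
$$

This corresponds to the scales $a=\varepsilon\lambda$ and $b=1/\varepsilon$.

Fix $\lambda$. At $\varepsilon=0$, the equation $\dot z=\beta(z,y,f)$ has the solution $z=0$, and $I-e^{AT}$ is invertible. The implicit function theorem gives a $T$-periodic solution for small $\varepsilon$. Its derivative with respect to $\varepsilon$ at zero is the periodic solution of the linearised equation. The net force $\sigma=\alpha(z,y)-f$ therefore satisfies

$$
\oint y^\top\sigma\,dt=\varepsilon^2\left(c_0-\lambda\oint v^\top\mathcal S\varphi(v)\,dt\right)+o(\varepsilon^2),
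$$

where $c_0$ does not depend on $\lambda$. Choose $\lambda$ large, and then $\varepsilon$ small, so that this integral is positive.

We now construct a plant that sustains these signals. Put $j=\dot y-\sigma$ and $P=-y^\top j$, so that $\oint P\,dt>0$. The periodic solution of $\dot E=-2rE+P$ is

$$
E(t)=\frac{1}{1-e^{-2rT}}\int_0^Te^{-2r\tau}P(t-\tau)\,d\tau.
$$

It is positive for all $t$ if $r>0$ is small. Fix such an $r$ and let $\omega=2\pi/T$. Take $x_u\in\mathbb R^2$ and

$$
H=\tfrac12|x|^2,\qquad R=\operatorname{diag}(0,rI_2),\qquad J_{aa}=0,
$$

$$
J_{uu}=\begin{bmatrix}0&-\omega\\ \omega&0\end{bmatrix},\qquad
J_{au}=\chi(|x_u|)\,\frac{j(\vartheta/\omega)\,x_u^\top}{|x_u|^2}.
$$

Here $\vartheta$ is the polar angle of $x_u$. The smooth function $\chi$ vanishes near zero and equals one on $[\min\sqrt{2E},\infty)$. This plant is detectable, since $y\equiv0$ gives $x_a\equiv0$ and $\dot x_u=(J_{uu}-rI)x_u$.

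Consider the curve

$$
x_a=y(t),\qquad x_u=\sqrt{2E(t)}\operatorname{col}(\cos\omega t,\sin\omega t).
$$

On it, the plant equations read

$$
\dot x_a=j+\sigma,\qquad\dot x_u=J_{uu}x_u+\left(\frac{P}{2E}-r\right)x_u.
$$

Both hold by the definitions of $j$ and $E$. The closed loop thus has a periodic solution with $x_u\neq0$, which contradicts tolerance.

*Step 2: if $\varphi$ is tolerated, then $\Gamma\varphi$ is the gradient of a convex function.*

The operator $\mathcal S$ is bounded on periodic $L^2$ signals, and $\varphi$ is continuous. By dominated convergence, (11) extends to piecewise constant $v$.

Let $v$ take the values $v_1,\dots,v_N$ in turn, each for a time $\tau$, with indices read modulo $N$. Put $\zeta_i=-A^{-1}B\varphi(v_i)$, so that $C\zeta_i=\varphi(v_i)$. At time $t$ after the start of the $i$th interval,

$$
\mathcal S\varphi(v)=-Ce^{At}\left[\zeta((i-1)\tau)-\zeta_i\right].
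$$

Since $A$ is Hurwitz, $\zeta((i-1)\tau)\to\zeta_{i-1}$ as $\tau\to\infty$. The integral of $\mathcal S\varphi(v)$ over this interval therefore tends to $\Gamma[\varphi(v_i)-\varphi(v_{i-1})]$. Passing to the limit in (11) and re-indexing gives

$$
\sum_{i=1}^N(v_{i+1}-v_i)^\top\Gamma\varphi(v_i)\le0.
$$

This inequality, for all finite cycles, is the definition of cyclic monotonicity. By Rockafellar (1970, Theorem 24.8), there is a convex function $F$ with $\Gamma\varphi(v)\in\partial F(v)$ for all $v$. Hence

$$
h^\top\Gamma\varphi(v)\le F(v+h)-F(v)\le h^\top\Gamma\varphi(v+h).
$$

Continuity of $\varphi$ now gives $\nabla F=\Gamma\varphi$.

*Step 3: if all viscous laws are tolerated, then $\Gamma$ is a positive multiple of $I$.*

By Step 2, $\Gamma V$ is symmetric and positive semi-definite for every $V>0$. Thus $\Gamma$ is symmetric and commutes with every such $V$. It follows that $\Gamma=\gamma_0I$ with $\gamma_0\ge0$.

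Apply (11) with $\varphi(y)=y$ and a sinusoid in the first coordinate. This gives $\operatorname{Re}S_{11}(i\omega)\ge0$ for all $\omega$. The function $S_{11}$ is analytic on the closed right half-plane and tends to $1$ at infinity. By the minimum principle, its real part is non-negative on that half-plane.

If $\gamma_0=0$, then $S_{11}$ has a zero of finite order at least two at the origin. Its real part is then negative at some nearby points of the right half-plane, a contradiction. Hence $\gamma_0>0$.

Steps 2 and 3 show that (c) implies (a). Finally, (10) gives $\Gamma=\Lambda^{-1}$, so Step 3 shows that (4) is necessary for tolerating all viscous laws. Its sufficiency follows from the implication (a)⇒(b). ∎

Within this class, a higher order or a nonlinear estimator cannot enlarge the set of tolerated laws. In particular, neither passivity nor monotonicity of the friction is sufficient. For example, the proposition excludes $\varphi(y)=(I+Z)y$ for every $Z=-Z^\top\ne0$.

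### 5.2 Necessity of a restriction on the damping matrix

The constant in Assumption 1 cannot be increased. Take $x=(p,q)$, $H=\frac12(p^2+q^2)$, $J_{au}=-1$, $\Phi=0$ and

$$
R=\begin{bmatrix}4D_0&2\\2&1/D_0\end{bmatrix}\ge0.
$$

This plant is detectable. Under (3), $\dot q=\dot x_c=0$ on the line $q=-D_0p$, and at each point of this line $x_c$ can be chosen so that $\dot p=0$. The closed loop therefore has a line of equilibria.

A similar obstruction applies to controllers designed for one particular plant. Let $F_u(x)$ denote the right-hand side of the $x_u$ equation in (1), and suppose that

$$
y=Y(x)F_u(x),\qquad Y\text{ continuous},\qquad Y(x^\star)\ne0.\tag{12}
$$

Mechanical systems have this property, because $q$ is part of $x_u$ and $y$ is linear in $\dot q$.

**Proposition 5.** *Let $\Phi=0$, let $(J-R)\nabla H$ be locally Lipschitz, and let (12) hold. Consider any finite-dimensional, locally Lipschitz controller $u=\alpha(x,z)$, $\dot z=\beta(x,z)$ for which the closed loop with $d=0$ has an asymptotically stable equilibrium $(x^\star,z^\star)$. There are a constant matrix $\Delta>0$ and a disturbance $d$ such that, with damping $R+\Delta$, the closed loop has an equilibrium with $x\ne x^\star$.*

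**Proof.** A locally Lipschitz vector field maps each neighbourhood of an asymptotically stable equilibrium onto a set containing a neighbourhood of zero (Brockett, 1983; Zabczyk, 1989).

Choose a vector $c$ and a neighbourhood of $(x^\star,z^\star)$ on which $Y(x)c\ne0$. This neighbourhood contains a point $(x_0,z_0)$ at which the nominal closed loop satisfies

$$
\dot x_a=0,\qquad\dot x_u=\varepsilon c,\qquad\dot z=0
$$

for some $\varepsilon>0$. By (12), $y_0=y(x_0)\ne0$, so $x_0\ne x^\star$.

Put $h=\nabla H(x_0)$ and $b=\operatorname{col}(\lambda y_0,\varepsilon c)$, with $\lambda$ so large that $h^\top b>0$. Define

$$
d=-\lambda y_0,\qquad\Delta=\frac{bb^\top}{h^\top b}+I-\frac{hh^\top}{|h|^2}.
$$

Then $\Delta>0$ and $\Delta h=b$. At $(x_0,z_0)$ the disturbance changes $\dot x$ to $b$, and the added damping cancels it. The value $\dot z=0$ is unchanged. ∎

If the original plant is detectable, $H$ has no critical point other than $x^\star$. The unforced plant with damping $R+\Delta$ is then globally asymptotically stable, so it is an admissible plant. For mechanical systems and this class of controllers, the global version of the problem posed by Ferguson et al. (2018) thus has no solution unless $R$ is restricted.

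## 6. Manipulators with dry friction

The friction of the two-link manipulator in Ferguson et al. (2018), taken with the dissipative sign, has the convex potential

$$
\beta_1\sqrt{\alpha_1+\dot q_1^2}+\beta_2\sqrt{\alpha_2+(\dot q_1-\dot q_2)^2},
$$

up to a constant. The injected damping can be included in $\Phi$, which leaves $R=0$. By Corollary 3, any gains satisfying (4) give global asymptotic stability for all $\alpha_i,\beta_i\ge0$. This includes dry friction, $\alpha_1=\alpha_2=0$.

The conjugate energy also allows the manipulator model to be removed from the controller. Measure $q\in\mathbb R^m$ from the target and consider

$$
\dot q=v=M^{-1}(q)p,\qquad\dot p=-\nabla_q\mathcal T+u-f,\qquad f\in\partial_v\Phi(q,v),\tag{13}
$$

where $M$ is $C^1$ and $\mathcal T=\frac12p^\top M^{-1}p$. Gravity, the disturbance and friction are now collected in

$$
\Phi(q,v)=(g(q)+d)^\top v+\Phi_f(q,v).
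$$

Here $g$ is continuous, $\Phi_f$ is convex in $v$, and $\Phi_f(q,v)\ge\Phi_f(q,0)=0$.

**Assumption 2.** There are positive constants $m_0,m_1,\gamma,\ell$ such that, for all $q,q',v$,

$$
m_0I\le M(q)\le m_1I,\qquad|\nabla_q\mathcal T|\le\gamma|v|^2,\qquad|\Phi(q,v)-\Phi(q',v)|\le\ell|q-q'||v|.
$$

The assumption holds for revolute-joint arms with $\Phi_f=\Phi_0(v)+\sum_i\mu_i(q)|v_i|$, where $\Phi_0$ is any convex friction potential and the $\mu_i\ge0$ are Lipschitz. The constant $\ell$ does not depend on $\Phi_0$, on $d$, or on constants added to the $\mu_i$.

For scalars $k,\kappa,D>0$ and $c\ge0$, consider the controller

$$
u=z-\rho-Dv,\qquad\dot z=-k\rho,\qquad\rho=\kappa q+(D+c|v|^2)v.\tag{14}
$$

When $c=0$, the substitution $z=-k\kappa\xi-kDq$ turns it into the linear PID law

$$
u=-(\kappa+kD)q-2Dv-k\kappa\xi,\qquad\dot\xi=q.\tag{15}
$$

**Proposition 6.** *Let Assumption 2 hold. Fix $k,\kappa>0$, put $a_0=km_1+\ell/k$, and let $D\ge4a_0$. Define*

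$$
\mathcal A=\{q=0,\ p=0,\ z\in\partial_v\Phi(0,0)\}.
$$

1. *If $c\ge3\gamma^2/D$, then $\mathcal A$ is globally asymptotically stable for (13), (14).*
2. *Under (15), $\mathcal A$ is asymptotically stable. For each bounded set of data $(q(0),v(0),\xi(0),d)$, there is $D^\star$ such that $D\ge D^\star$ makes all the corresponding solutions converge to $\mathcal A$. The number $D^\star$ depends on the friction only through $\ell$.*

**Proof.** The function $\Phi$ is jointly continuous. Hence $\partial_v\Phi$ is locally bounded with closed graph, and (F2) applies. Put $e=z-kp$ and $\sigma=e-Dv-f$. The closed loop satisfies

$$
\dot p=-\nabla_q\mathcal T-\rho+kp+\sigma,\qquad\dot e=-k(\sigma+kp-\nabla_q\mathcal T).
$$

Define

$$
\Psi(q,e)=\max_{v'}\left\{e^\top v'-\Phi(q,v')-\tfrac D2|v'|^2\right\},\qquad
\mathcal W=\mathcal T+\tfrac\kappa2|q|^2+\tfrac1k\Psi,
$$

and let $\eta$ be the maximiser. As in Proposition 2, $\mathcal W$ is non-negative and radially unbounded, and it vanishes exactly on $\mathcal A$. Since $g(q)+d\in\partial_v\Phi(q,0)$, monotonicity and the subgradient inequality give

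$$
|\eta|\le\frac{|e-g(q)-d|}{D},\qquad\Psi\le\frac{|e-g(q)-d|^2}{2D}.\tag{16}
$$

Using $\eta=\eta(q,e)$ as a candidate in the maximisation at $(q',e')$ gives

$$
\Psi(q,e)-\Psi(q',e')\le\eta^\top(e-e')+\ell|\eta||q-q'|.
$$

Thus $\Psi$ is locally Lipschitz. Backward difference quotients show that $\dot\Psi\le\eta^\top\dot e+\ell|\eta||v|$ almost everywhere. Therefore

$$
\dot{\mathcal W}\le-D|v|^2-c|v|^4+(v-\eta)^\top(\sigma+kp)+\eta^\top\nabla_q\mathcal T+\tfrac\ell k|\eta||v|.
$$

Write $\nu=|v|$, $r=|v-\eta|$ and $\theta=a_0+\gamma\nu$. Since $e-D\eta\in\partial_v\Phi(q,\eta)$, monotonicity gives $(v-\eta)^\top\sigma\le-Dr^2$. With $|\eta|\le\nu+r$ and $|p|\le m_1\nu$, we obtain

$$
\dot{\mathcal W}\le-D\nu^2-c\nu^4-Dr^2+\theta\nu(\nu+r).
$$

Young's inequality and $D\ge4a_0$ give

$$
\theta\nu(\nu+r)\le\tfrac D4\nu^2+\tfrac D2r^2+\tfrac{3}{2D}\theta^2\nu^2,\qquad\theta^2\le\tfrac18D^2+2\gamma^2\nu^2.
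$$

Consequently,

$$
\dot{\mathcal W}\le-\tfrac D2(\nu^2+r^2)-\left(c-\tfrac{3\gamma^2}{D}\right)\nu^4.\tag{17}
$$

In case 1, (17) gives stability and boundedness. On a solution contained in an $\omega$-limit set, $v=\eta=0$ almost everywhere. Hence $q$ is constant and $\dot z=-k\kappa q$. Boundedness of $z$ forces $q=0$, and $\eta=0$ gives $\Psi=0$. Thus $\mathcal W\to0$.

In case 2, the inequality $\mathcal W<m_0D^2/(24\gamma^2)$ implies $\nu^2<D^2/(12\gamma^2)$. On this sublevel set, (17) gives $\dot{\mathcal W}\le-\frac D4(\nu^2+r^2)$. The set is therefore invariant, and the preceding argument applies within it.

Finally, $e=-k\kappa\xi-kDq-kp$. By (16), $\mathcal W(0)=O(D)$ as $D\to\infty$, uniformly on bounded sets of data and independently of $\Phi_f$. The threshold grows like $D^2$, which proves claim 2. ∎

Without dry friction, semiglobal regulation by linear PID and global regulation by nonlinear integral action are classical (Alvarez-Ramirez et al., 2000; Kelly, 1998). Claim 2 cannot be made global on the whole class: Zhao et al. (2026) construct frictionless manipulators satisfying these bounds that no linear PID law with scalar gains regulates globally.

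## 7. Conclusion

Under a scalar tuning rule, integral action stores the conjugate of the unknown friction potential as closed-loop energy. Subject to the stated detectability and damping conditions, this gives global regulation of nonlinear pH systems under convex port friction of any size, including dry friction. Among continuous laws of unknown scale, convex gradients are the only ones tolerated by an integral action of the form (9) that also tolerates viscous friction. Dry friction at unactuated joints and friction with memory are not covered by these results.
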